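\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{enumitem}
\setlist{nosep}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fb}{\bar F}
\newcommand{\Gb}{\bar G}
\newcommand{\Tb}{\overline{T}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Git}{\mathrm{Gittins}}
\newcommand{\Topt}{\overline{T}_{\Git}}
\newcommand{\hpi}{\widehat{\pi}}

\begin{document}

\title{Scheduling an M/G/1 queue from samples with few preemptions: the quantized empirical Gittins}
\author{Claude}
\date{Autonomous unpublished manuscript}
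\maketitle

\begin{abstract}
We study the mean response time of an M/G/1 queue whose scheduler knows the job size distribution only through $n$ samples. We round the empirical Gittins index to a few priority levels, using thresholds that are themselves Gittins indices with a fictitious setup time. For any $\Delta$, the resulting policy makes $O(\Delta)$ preemptions per job on average and, as $n$ grows, comes within a factor $1+\Delta^{-2}$ of the fully preemptive optimum. This holds for every size distribution with finite mean and at every load. If a moment of order larger than two is finite, the total error is $O(\Delta^{-2}+n^{-1/2})$. Both exponents are optimal, even for Lipschitz densities that are bounded below. In contrast, a policy that preempts only on a grid of $\Delta$ ages, such as the shifted empirical Gittins of Gast, Gaujal and Obrecht, can lose order $1/\Delta$ whatever the number of samples.
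\end{abstract}

\section{Introduction}

This paper is about the preemptive scheduling of an M/G/1 queue with the aim of a small mean response time. What can be achieved depends on what the scheduler knows.
\begin{itemize}
\item If it sees the size of each job, it should serve the job with the least remaining work \cite{Schrage}. This takes at most one preemption per arrival.
\item If it only knows the size distribution, it should follow the Gittins index policy \cite{SH21}. This policy may share the processor between jobs, which amounts to infinitely many preemptions.
\item If it only has $n$ samples of the distribution, it can still approach the performance of the Gittins policy as $n$ grows \cite{GGO,RHS}. This is the case treated here.
\end{itemize}

In the last case, accuracy is paid for with two resources: samples and preemptions. Both appear in the main theorem of Gast, Gaujal and Obrecht \cite{GGO}. Their policy shifts the samples to a grid of step $1/\Delta$ and preempts only on this grid. Its guarantee has one error term in $n$, and one that is at best of order $1/\Delta$.

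We determine the optimal trade-off. Our approach is to discretize the \emph{values of the index} and to leave the ages continuous. The loss caused by merging a range of indices into one priority level turns out to be the product of two small quantities: the relative width of the range, and the share of the work that it covers. Keeping this product below $\Delta^{-2}$ costs only $O(\Delta)$ preemptions per job, with constants that depend on neither the distribution nor the load. No policy has a better exponent.

\section{Problem description}

Jobs arrive as a Poisson process of rate $\lambda$ at a processor of speed one. Their sizes are independent copies of a variable $X>0$ with distribution function $F$ and tail $\Fb=1-F$. We assume that $\rho:=\lambda\E(X)<1$. The \emph{age} of a job is the amount of service it has received. The scheduler is given samples $X_1,\dots,X_n$ from $F$, independent of each other and of the queue.

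All policies are non-clairvoyant and work conserving. As usual in an explore-then-commit model, a policy may use the samples, private randomness and the history of the current busy period, but not earlier busy periods. Given the samples, the queue is therefore regenerative, and steady-state means are ratios of expectations over one cycle.

A \emph{preemption} is a switch from an unfinished job to another job. Processor sharing is allowed and counts as infinitely many preemptions. We write $\Tb_\pi$ for the mean response time of a policy $\pi$ and $P_\pi$ for its mean number of preemptions per job, both given the samples. Their averages over the samples are $\E(\Tb_\pi)$ and $\E(P_\pi)$.

\begin{definition}[Gittins index]
For a distribution $G$ with tail $\Gb$ and an age $x$ with $\Gb(x)>0$, let
\[
\nu_G(x):=\sup_{y>x}\frac{\Gb(x)-\Gb(y)}{\int_x^y\Gb(v)\,dv}.
\]
The Gittins policy always serves a job whose age maximizes $\nu_F$.
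\end{definition}

Its mean response time $\Topt$ is finite and minimal among all policies \cite{SH21}. It is our benchmark throughout, with no restriction on its preemptions. We also set
\[
\Wb:=\frac{\lambda\E(X^2)}{2(1-\rho)},\qquad K_p:=\frac{\|X\|_p+\Wb}{1-\rho}\quad(1\leq p\leq\infty).
\]
The results of \cite{GGO} use the following hypothesis. Our main theorem does not need it, while our lower bounds hold even under it.

\begin{assumption}\label{ass}
$F$ is supported on $[0,1]$, where it has an $L$-Lipschitz density $f\geq\ell>0$.
\end{assumption}

\subsection{Contribution and positioning}

Under Assumption~\ref{ass}, for $0<\alpha<1/2$ and $n\geq\Delta^{2+4\alpha}$, Theorem~1 of \cite{GGO} concerns a policy that preempts only at the ages $i/\Delta<1-\varepsilon$. Up to an exponentially small multiple of $K_1$, it gives the approximation factor
\begin{equation}\label{eq:source}
1+O\Big(\frac1{\Delta\varepsilon}+n^{-\alpha(1-2\alpha)}\Big)
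\end{equation}
with respect to the Gittins policy under the same constraint. Convergence to the unconstrained optimum is stated there without a rate.

We construct a policy $\hpi$ from the samples and an integer $\Delta\geq1$ alone, and prove the following.
\begin{itemize}
\item If $\|X\|_p<\infty$ for some $p>2$, then (Theorem~\ref{th:main})
\[
\E(P_{\hpi})\leq8\Delta+18,\qquad
\E(\Tb_{\hpi})\leq\Big(1+\frac3{\Delta^2}\Big)\Topt+\frac{C_pK_p}{\sqrt n}.
\]
No density, no bound on the support and no relation between $n$ and $\Delta$ is needed. With only a finite mean, the factor $1+\Delta^{-2}$ is reached in the limit.
\item The constant $K_p$ grows with the load. Under Assumption~\ref{ass}, a variant of $\hpi$ has a load-independent factor, as in \eqref{eq:source}, with better exponents in both $\Delta$ and $n$ (Corollary~\ref{cor:load}).
\item Under Assumption~\ref{ass}, every policy with $n$ samples and $\Delta$ preemptions per job has worst-case error $\Omega(\Delta^{-2}+n^{-1/2})$. Every policy that preempts only at $\Delta$ prescribed ages has worst-case error $\Omega(1/\Delta)$ (Theorem~\ref{th:lower}).
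\end{itemize}
The main novelty is the dependence on $\Delta$. To our knowledge it is new even when $F$ is known.

Apart from \cite{GGO}, the closest work is by Ramakrishna, Harlev and Scully \cite{RHS}. They bound the response time of the unquantized empirical Gittins policy, and of a truncated version, for general size distributions. We borrow from them the truncation, and the idea that a good estimate of the tail is enough because the WINE identity of \cite{SGH20} extends to a misspecified distribution.

Rounding an index to finitely many levels, and restricting preemption to checkpoints, were studied by Scully and Harchol-Balter \cite{LPL}, with heuristic or numerically optimized thresholds. The robustness theorem of Scully and van Kreveld \cite{SvK}, a version of which is the basis of \cite{GGO}, bounds the loss linearly in the error on the index. Lemmas~\ref{lem:level} and~\ref{lem:weights} replace it with a second-order bound.

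\section{Quantization of the index}

In this section and the next, $G$ is a distribution with finitely many atoms, all positive, and $\tau$ is its largest atom. It stands for an estimate of $F$.

\subsection{Level sets of the index}

A set of ages is \emph{simple} if it is a finite union of bounded intervals of the form $[a,b)$. For $c>0$ and $x\leq v<\tau$, let
\[
S_c:=\{y\in[0,\tau):\nu_G(y)\geq c\},\quad
b_c(x):=\inf\{y\geq x:y\notin S_c\},\quad
\kappa_x(v):=\inf_{[x,v]}\nu_G,
\]
with $S_\infty=\emptyset$. We also define, for $c\geq0$,
\begin{equation}\label{eq:Phi}
\Phi_x(c):=\max_{x\leq y\leq\tau}\Big(\Gb(x)-\Gb(y)-c\int_x^y\Gb(v)\,dv\Big).
\end{equation}
The next lemma collects standard facts on this stopping problem \cite{SGH20,SH21}.

\begin{lemma}\label{lem:stop}
Let $x<\tau$. For $c>0$, the set $S_c$ is simple and $b_c(x)$ is the largest maximizer in \eqref{eq:Phi}. For $c\geq0$, we have $\Phi_x(c)=\int_c^\infty\int_x^{b_s(x)}\Gb(v)\,dv\,ds$. In particular,
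\begin{equation}\label{eq:wine}
\int_x^\tau\Gb(v)\kappa_x(v)\,dv=\Gb(x).
\end{equation}
\end{lemma}

\begin{proof}
The supremum defining $\nu_G$ is attained at an atom. Hence $\nu_G$ is continuous and increasing on each interval $[a,b)$ on which $\Gb$ is constant, and $S_c$ is simple.

An age $y\geq x$ belongs to $S_c$ if and only if some $y'\in(y,\tau]$ does at least as well as $y$ in \eqref{eq:Phi}. This is true of all $y$ before the largest maximizer, and false at the largest maximizer.

The function $\Phi_x$ is a maximum of finitely many affine functions. It vanishes for $c\geq\nu_G(x)$, and its slope is $-\int_x^{b_c(x)}\Gb$ except at finitely many points. This gives the integral formula. Finally, $\Phi_x(0)=\Gb(x)$, and $v<b_s(x)$ is equivalent to $s\leq\kappa_x(v)$, which gives \eqref{eq:wine}.
\end{proof}

\subsection{The quantized empirical index}

\begin{definition}[Quantized Gittins policy]\label{def:policy}
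Let $\Delta\geq1$, $x_0:=0$ and $c_0:=\infty$. As long as $x_i<\tau$, set $R_i:=\int_{x_i}^\tau\Gb$ and
\begin{equation}\label{eq:threshold}
c_{i+1}:=\max_{x_i<y\leq\tau}\frac{\Gb(x_i)-\Gb(y)}{\int_{x_i}^y\Gb(v)\,dv+R_i/\Delta^2},
\end{equation}
and let $x_{i+1}$ be the largest maximizer. It is an atom, so the recursion ends with $x_m=\tau$ for some $m$.

The \emph{level} of an age $x<\tau$ is the least $i\geq1$ such that $\nu_G(x)\geq c_i$. Ages $x\geq\tau$ have level $m+1$. The policy $\pi(G,\Delta)$ always serves a job of smallest level. Ties go to the earliest arrival in levels $1,\dots,m$, and to the latest arrival in level $m+1$.
\end{definition}

In words, $c_{i+1}$ is the index that a job of age $x_i$ would have if resuming it took a setup time equal to $\Delta^{-2}$ times its expected remaining size. No setup is actually paid. Indices of this form are used for bandits with switching penalties \cite{AT}. Geometrically, the recursion inscribes a polygon in the concave majorant of the curve $y\mapsto(\int_0^y\Gb,G(y))$, and the exponent $2$ is the one known from polygonal approximation of convex curves \cite{Dudley}.

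The next lemma shows in particular that $S_{c_m}=[0,\tau)$, so that every age has a level.

\begin{lemma}\label{lem:threshold}
The thresholds $c_i$ decrease, $x_i=b_{c_i}(0)$ for $i\leq m$, and for $i<m$,
\begin{equation}\label{eq:area}
\int_{c_{i+1}}^{c_i}\int_{x_i}^{b_c(0)}\Gb(v)\,dv\,dc=\frac{c_{i+1}R_i}{\Delta^2}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $x_i=b_{c_i}(0)<\tau$, which is true for $i=0$. Then $x_i\notin S_{c_i}$, so $c_{i+1}<\nu_G(x_i)<c_i$. Moreover, $b_c(0)=b_c(x_i)$ for all $c\leq c_i$.

Equation \eqref{eq:threshold} says that $\Phi_{x_i}(c_{i+1})=c_{i+1}R_i/\Delta^2$, with largest maximizer $x_{i+1}$. Lemma~\ref{lem:stop} then gives $x_{i+1}=b_{c_{i+1}}(0)$. It also gives \eqref{eq:area}, because $b_c(x_i)=x_i$ for $c\geq c_i$.
\end{proof}

\begin{definition}[Quantized empirical Gittins policy]\label{def:empirical}
Let $n\geq120$ and $k:=\lceil24\ln n\rceil\leq n$. Let $\tau$ be the $k$-th largest sample, and let $\widehat G_n$ be the empirical distribution of $\min(X_1,\tau),\dots,\min(X_n,\tau)$. We set $\hpi:=\pi(\widehat G_n,\Delta)$.
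\end{definition}

\section{Properties of the quantized index}

We now run $\pi(G,\Delta)$ in the queue whose true size distribution is $F$. No relation between $G$ and $F$ is assumed yet.

\subsection{Number of preemptions}

The number of levels may be much larger than $\Delta$, but few jobs reach the late ones.

\begin{lemma}\label{lem:count}
We have $\sum_{i<m}\Gb(x_i)\leq2\Delta+3$ and $m\leq\Delta+2+\Delta\ln\big(2/\Gb(x_{m-1})\big)$.
\end{lemma}

\begin{proof}
Write $g_i=\Gb(x_i)$ and $r_i=1/c_i$, with $r_0=0$ and $R_m=0$. For $i<m$, \eqref{eq:threshold} gives
\begin{equation}\label{eq:A}
(g_i-g_{i+1})\,r_{i+1}=R_i-R_{i+1}+R_i/\Delta^2 .
\end{equation}
The inequality $\nu_G(x_i)<c_i$, tested with $y=x_{i+1}$ and with $y=\tau$, gives
\begin{equation}\label{eq:B}
(g_i-g_{i+1})\,r_i\leq R_i-R_{i+1},\qquad g_ir_i\leq R_i.
\end{equation}
By subtraction,
\begin{equation}\label{eq:D}
(g_i-g_{i+1})(r_{i+1}-r_i)\geq R_i/\Delta^2.
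\end{equation}
Summing \eqref{eq:A} over the indices smaller than $i$ also shows that $R_0-R_i\leq r_i$. We split the indices $i<m$ into three groups.

The first group is $\{i:r_{i+1}\leq R_0/2\}$. In it, $R_i\geq R_0/2$. If it has $j_1$ elements, then \eqref{eq:D} and the Cauchy--Schwarz inequality give
\[
\frac{j_1}{\Delta}\sqrt{R_0/2}\leq\sum_{i<j_1}\sqrt{(g_i-g_{i+1})(r_{i+1}-r_i)}\leq\sqrt{R_0/2}.
\]
So $j_1\leq\Delta$. The second group, $\{i:r_i\leq R_0/2<r_{i+1}\}$, has at most one element.

The third group is $\{i:r_i>R_0/2\}$. In it, $z_i:=R_i/r_i$ satisfies $g_i\leq z_i\leq2$. Suppose that $i$ and $i+1$ are both in this group, and put $s=r_{i+1}/r_i-1$ and $t=1-R_{i+1}/R_i$. By \eqref{eq:B} and \eqref{eq:D}, $st\geq\Delta^{-2}$. Hence
\[
\frac{z_i}{z_{i+1}}=\frac{1+s}{1-t}\geq(1+s)(1+t)\geq\Big(1+\frac1\Delta\Big)^2.
\]
The sum of the $g_i$ over the third group is thus at most $2/(1-(1+1/\Delta)^{-2})\leq\Delta+2$. Since $g_i\leq1$ in the other two groups, the first claim follows.

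If the third group has $j_3\geq1$ elements, then $g_{m-1}\leq2(1+1/\Delta)^{-2(j_3-1)}\leq2e^{-(j_3-1)/\Delta}$. This gives the second claim.
\end{proof}

The level of a job is not monotone in its age, and it can change far more than $m$ times. Most of these changes cause no preemption.

\begin{lemma}\label{lem:preempt}
$P_{\pi(G,\Delta)}\leq2\sum_{i=0}^m\Fb(x_i)$.
\end{lemma}

\begin{proof}
We claim that if a job $J$ is in service while a later arrival $J'$ is present, then the age of $J'$ is one of $x_0,\dots,x_m$. Let $j$ be the current level of $J'$. It is enough to show that $J'$ has never been served at a level $j'\geq j$, since its age is then $b_{c_{j-1}}(0)=x_{j-1}$.

Suppose otherwise, and consider the last interval of time during which $J'$ was served at some level $j'\geq j$.
\begin{itemize}
\item If $j'=m+1$, then $J$ was also at level $m+1$. It stays there and yields to $J'$ from then on.
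\item If $j'\leq m$, then the level of $J$ was larger than $j'$, because $J$ wins ties. Since the end of that interval, the level of $J'$ has been at most $j$: it could not have come back to $j$ from a larger level without being served there. The level of $J$ does not change while $J$ waits, so $J$ has never regained priority over $J'$.
\end{itemize}
Both cases contradict the fact that $J$ is in service. This proves the claim.

A preemption involves two jobs, and we charge it to the one that arrived later. If this job loses the processor, its age is some $x_i$, by the claim applied just after the switch. If it gains the processor, the same holds by the claim applied just before the switch, or because it has just arrived. A job stops at most once and starts at most once at age $x_i$, and only if its size exceeds $x_i$.
\end{proof}

\subsection{Work in a set of ages}

We start with a crude estimate. Its first part is the busy period bound of \cite{GGO}, attributed there to Scully.

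\begin{lemma}\label{lem:busy}
Under any policy, the response time $T$ of a job of size $X$ satisfies $\E(T\mid X)\leq(X+\Wb)/(1-\rho)$. Under $\pi(G,\Delta)$, this also holds with $\tau/(2(1-\rho))$ in place of $\Wb$.
\end{lemma}

\begin{proof}
$T$ is at most the length of a busy period started by $X$ and by the work found on arrival. That work has mean $\Wb$, by PASTA and the Pollaczek--Khinchine formula.

Under $\pi(G,\Delta)$, earlier arrivals are served only at ages below $\tau$ while the job is present. So only their work below age $\tau$ counts. It is the workload of an M/G/1 queue with sizes $\min(X,\tau)$, whose mean is at most $\rho\tau/(2(1-\rho))$.
\end{proof}

Let $S$ be a simple set. The \emph{$S$-work} of a job is the service it needs until it completes or its age is outside $S$. Let $W_S$ be the total $S$-work in the system, and let $I_S$ be the fraction of the processor that is \emph{not} given to jobs with age in $S$.

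Let $b_S$ be the first age outside $S$. Let $a_S(v)$ be the left end of the connected component of $S$ that contains $v$, with $a_S(v)=v$ if $v\notin S$. We set
\[
\rho_S:=\lambda\int_0^{b_S}\Fb(v)\,dv,\qquad
u_S:=\lambda\int_0^\infty(v-a_S(v))\Fb(v)\,dv,\qquad
\omega_S:=\frac{u_S}{1-\rho_S}.
\]
All three quantities are nondecreasing in $S$. A policy \emph{gives priority to $S$} if it serves one job at a time, and serves an age outside $S$ only when no job has its age in $S$. The following is a form of the work decomposition law of \cite{SGH20,SH21}.

\begin{lemma}\label{lem:decomp}
Every policy with finite mean response time satisfies $\E(W_S)\geq\omega_S+\E(I_SW_S)$. If it gives priority to $S$, then $\E(W_S)=\omega_S$.
\end{lemma}

\begin{proof}
Since $S$ is bounded, $\E(W_S)$ is finite. The process $W_S$ decreases at rate $1-I_S$. It jumps by $V=\min(X,b)-a$ when a job enters a component $[a,b)$ of $S$, either on arrival ($a=0$) or during service ($a>0$). Such a jump adds $W_S^-V+V^2/2$ to $W_S^2/2$, where $W_S^-$ is the value just before the jump. Simultaneous jumps are taken one after the other.

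Per unit of time, the terms $V^2/2$ contribute $u_S$. By PASTA, the terms $W_S^-V$ at arrivals contribute $\rho_S\E(W_S)$. Let $\sigma\geq0$ be the contribution of the other terms $W_S^-V$. As $W_S$ vanishes at both ends of a cycle,
\[
\E\big((1-I_S)W_S\big)=u_S+\rho_S\E(W_S)+\sigma .
\]
Thus $\E(W_S)=\omega_S+(\E(I_SW_S)+\sigma)/(1-\rho_S)$. If the policy gives priority to $S$, then $I_SW_S=0$, and $W_S^-=0$ whenever a job enters $S$ during service.
\end{proof}

The policy $\pi(G,\Delta)$ gives priority to each $S_{c_i}$, but not to the sets in between. The next lemma is the key step: the excess work in such a set is bounded by a \emph{product} of two increments. Its proof follows a tagged job, in the manner of \cite{SOAP}.

\begin{lemma}\label{lem:level}
Let $i<m$, $A=S_{c_i}$ and $B=S_{c_{i+1}}$. Let $C$ be a simple set with $A\subseteq C\subseteq B$. Under $\pi(G,\Delta)$,
\[
\E(W_C)-\omega_C\leq\frac{\rho_C-\rho_A}{1-\rho_A}\,(\omega_B-\omega_C).
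\]
\end{lemma}

\begin{proof}
The $S$-work of a job of size $X$ and age $x$ is the Lebesgue measure of $\{v<X:a_S(v)\leq x<v\}$. For a tagged job with $X>v$, let $D_v$ be the length of the period during which its age is in $[a_B(v),a_C(v))$. Summing over the jobs of a cycle gives
\begin{equation}\label{eq:little}
\E(W_B-W_C)=\lambda\int_0^\infty\Fb(v)\,\E(D_v\mid X>v)\,dv.
\end{equation}

Fix $v$ with $\Fb(v)>0$ and $a_B(v)<a_C(v)$, not an end point of a component of $C$. The ages just below $a_C(v)$ lie in $B\setminus C$, so they have level $i+1$. Just before the end of the period, the tagged job is served at this level. At that moment no job has its age in $A$, and no earlier arrival has its age in $B$. During the period, the processor has therefore performed at least:
\begin{itemize}
\item $a_C(v)-a_B(v)$ units of work for the tagged job;
\item $\min(X',b_A)$ units for each job, of size $X'$, that arrived during the period;
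\item if $a_B(v)=0$, all the $B$-work that the tagged job found on arrival.
\end{itemize}

Both ends of the period are stopping times for the filtration in which sizes are revealed on arrival. By the compensation formula for Poisson processes, the second item has mean $\rho_A\E(D_v\mid X>v)$. The third has mean $\omega_B$, by PASTA and Lemma~\ref{lem:decomp}. Up to a null set, the condition $a_B(v)=0<a_C(v)$ means that $b_C\leq v<b_B$. So, for almost every $v$ with $\Fb(v)>0$,
\[
(1-\rho_A)\,\E(D_v\mid X>v)\geq a_C(v)-a_B(v)+\omega_B\one_{\{b_C\leq v<b_B\}}.
\]
We insert this in \eqref{eq:little} and use $\E(W_B)=\omega_B$:
\[
\omega_B-\E(W_C)\geq\frac{u_B-u_C+\omega_B(\rho_B-\rho_C)}{1-\rho_A}
=\frac{1-\rho_C}{1-\rho_A}\,(\omega_B-\omega_C).
\]
This is the stated inequality.
\end{proof}

\section{The quantized (empirical) Gittins index policy}

\subsection{Performance with an approximate distribution}

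Suppose now that, for some constants $0<q_-\leq q_+$,
\begin{equation}\label{eq:close}
q_-\leq\frac{\Fb(x)}{\Gb(x)}\leq q_+\quad\text{for all }x<\tau,\qquad\text{and let }\Lambda:=\frac{q_+}{q_-}.
\end{equation}
We give a job of age $x$ the weight
\[
w(x):=\frac1{\Fb(x)}\int_x^\tau\Fb(v)\kappa_x(v)\,dv\quad\text{if }x<\tau,\qquad w(x):=0\quad\text{otherwise}.
\]
By \eqref{eq:wine}, $1/\Lambda\leq w\leq\Lambda$ on $[0,\tau)$. Let $N_w$ be the total weight of the jobs in the system.

\begin{lemma}\label{lem:weights}
$\E_{\pi(G,\Delta)}(N_w)\leq(1+\Lambda/\Delta^2)\,\E_{\Git}(N_w)$.
\end{lemma}

\begin{proof}
Given what the scheduler has observed, a job of age $x<\tau$ has expected $S_c$-work $\int_x^\tau\one_{\{c\leq\kappa_x(v)\}}\Fb(v)\,dv/\Fb(x)$. Its integral over $c$ is $w(x)$. So $\E(N_w)=\int_0^\infty\E(W_{S_c})\,dc$ under every policy. By Lemma~\ref{lem:decomp},
\[
\E_{\Git}(N_w)\geq M:=\int_0^\infty\omega_{S_c}\,dc.
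\]

We turn to $\pi(G,\Delta)$. For $c\leq c_m$ we have $S_c=S_{c_m}$, so $\E(W_{S_c})=\omega_{S_c}$. For $c_{i+1}\leq c<c_i$ we use Lemma~\ref{lem:level} with $C=S_c$. Since $1-\rho_A\geq\rho-\rho_A\geq\lambda q_-R_i$,
\[
\frac{\rho_C-\rho_A}{1-\rho_A}\leq\frac{\Lambda}{R_i}\int_{x_i}^{b_c(0)}\Gb(v)\,dv.
\]
The arrival rate has disappeared from the right-hand side. By \eqref{eq:area}, its integral over $[c_{i+1},c_i)$ is $\Lambda c_{i+1}/\Delta^2$.

Write $\omega_i=\omega_{S_{c_i}}$, so that $\omega_0=0$, and put $c_{m+1}=0$. Using $\omega_B-\omega_C\leq\omega_{i+1}-\omega_i$ and summing by parts, we get
\[
\E_{\pi(G,\Delta)}(N_w)-M
\leq\frac{\Lambda}{\Delta^2}\sum_{i=0}^{m-1}c_{i+1}(\omega_{i+1}-\omega_i)
=\frac{\Lambda}{\Delta^2}\sum_{i=1}^m\omega_i(c_i-c_{i+1})
\leq\frac{\Lambda}{\Delta^2}M.
\]
The last inequality holds because $\omega_{S_c}\geq\omega_i$ for $c\leq c_i$.
\end{proof}

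\begin{theorem}\label{th:det}
Consider any stable M/G/1 queue and any finitely supported $G$ that satisfies \eqref{eq:close}. For every $\Delta\geq1$,
\begin{align*}
P_{\pi(G,\Delta)}&\leq q_+(4\Delta+6)+2\Fb(\tau),\\
\Tb_{\pi(G,\Delta)}&\leq\Lambda^2\Big(1+\frac{\Lambda}{\Delta^2}\Big)\Topt+\frac{2\,\E(X\one_{\{X>\tau\}})}{(1-\rho)^2}.
\end{align*}
\end{theorem}

\begin{proof}
The first bound follows from Lemmas~\ref{lem:count} and~\ref{lem:preempt}.

For the second, we count the jobs in the system and use Little's law. By Lemma~\ref{lem:weights} and the bounds on $w$, the mean number of jobs of age below $\tau$ is at most $\Lambda^2(1+\Lambda/\Delta^2)\lambda\Topt$. The mean number of other jobs is at most $\lambda\E(T\one_{\{X>\tau\}})$. We bound it with the second part of Lemma~\ref{lem:busy} and the inequality $\tau\Fb(\tau)\leq\E(X\one_{\{X>\tau\}})$.
\end{proof}

\subsection{Performance of the quantized empirical policy}

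Let $Q(u):=\inf\{x:\Fb(x)\leq u\}$, so that $Q(u)>x$ if and only if $u<\Fb(x)$. We may assume that $X_j=Q(U_j)$, where the $U_j$ are independent and uniform on $(0,1)$. Define
\[
\Gamma(s):=\frac1n\#\{j:U_j<s\},\qquad
\zeta(u):=\sup_{u\leq s\leq1}\Big|\frac{\Gamma(s)}s-1\Big|.
\]
The empirical tail at $x$ is then $\Gamma(\Fb(x))$. The following estimates are classical \cite{SW}.

\begin{lemma}\label{lem:conc}
For $u,\delta\in(0,1]$, we have $\E\,\zeta(u)\leq2/\sqrt{nu}$ and $\pr(\zeta(u)>\delta)\leq2e^{-nu\delta^2/3}$.
\end{lemma}

\begin{proof}
The process $\Gamma(s)/s$ is a martingale as $s$ decreases from $1$, and $n\Gamma(u)$ is binomial with parameters $n$ and $u$. Doob's $L^2$ inequality gives the first bound. Doob's maximal inequality, applied to the submartingales $\exp(\pm\theta\Gamma(s)/s)$, extends the Chernoff bounds for $n\Gamma(u)$ to the supremum. This gives the second.
\end{proof}

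We can now state our main result.

\begin{theorem}\label{th:main}
Consider a stable M/G/1 queue with an arbitrary size distribution. Let $n\geq120$ and $\Delta\geq1$, and let $\hpi$ be the policy of Definition~\ref{def:empirical}.
\begin{enumerate}[label=(\alph*)]
\item The policy has at most $3+\Delta(1+\ln n)$ levels, and $\E(P_{\hpi})\leq8\Delta+18$.
\item There are random variables $\delta_n$, which do not depend on $\Delta$ and tend to $0$ in probability, such that
\[
P_{\hpi}\leq(1+\delta_n)(4\Delta+6),\qquad
\Tb_{\hpi}\leq(1+\delta_n)\Big(1+\frac1{\Delta^2}\Big)\Topt.
\]
\item If $\|X\|_p<\infty$ for some $2<p\leq\infty$, then
\[
\E(\Tb_{\hpi})\leq\Big(1+\frac3{\Delta^2}\Big)\Topt+\frac{C_pK_p}{\sqrt n},
\]
where $C_p$ depends only on $p$. For $p=2$, the same holds with an extra factor $\sqrt{\ln n}$ in the last term.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $G=\widehat G_n$ and $H=\Gb/\Fb$ on $[0,\tau)$. Let $U_{(k)}$ be the $k$-th smallest of the $U_j$. Then $\tau=Q(U_{(k)})$, so
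\begin{equation}\label{eq:Uk}
\Fb(\tau)\leq U_{(k)}<\Fb(x)\qquad\text{for all }x<\tau.
\end{equation}
Let $u_0=k/(2n)$, and define the good event $\mathcal E=\{\zeta(u_0)\leq1/2\}$. By Lemma~\ref{lem:conc}, $\pr(\mathcal E^c)\leq2e^{-k/24}\leq2/n$. On $\mathcal E$ we have $n\Gamma(u_0)<k$, hence $U_{(k)}\geq u_0$, and
\begin{equation}\label{eq:H}
|H(x)-1|\leq\zeta(\Fb(x))\leq\zeta(u_0)\leq\tfrac12\qquad\text{for all }x<\tau.
\end{equation}
In particular, \eqref{eq:close} holds on $\mathcal E$ with $q_+=2$ and $\Lambda=3$.

\smallskip
(a) The number of levels is $m+1$. Its bound follows from Lemma~\ref{lem:count}, because $\Gb\geq k/n\geq2/n$ on $[0,\tau)$. On $\mathcal E$, Theorem~\ref{th:det} gives $P_{\hpi}\leq8\Delta+14$. In all cases $m+1\leq n$, so $P_{\hpi}\leq2n$ by Lemma~\ref{lem:preempt}. The event $\mathcal E^c$ therefore adds at most $4$ to the expectation.

\smallskip
(b) We have $\E\,\zeta(u_0)\leq2\sqrt{2/k}\to0$. By \eqref{eq:H}, the best constants $q_\pm$ tend to $1$ in probability. By \eqref{eq:Uk}, $\Fb(\tau)\to0$ in probability. Since $X$ is integrable, so does $\int_{(\tau,\infty)}x\,dF(x)$. The claim now follows from Theorem~\ref{th:det}.

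\smallskip
(c) We need a finer bound on the weights. We work on $\mathcal E$ and put $\zeta'=\min(\zeta,1/2)$. For $x<\tau$, \eqref{eq:wine} shows that $\mu_x(dv):=\Gb(v)\kappa_x(v)\,dv/\Gb(x)$ is a probability measure on $[x,\tau)$. Moreover $w(x)=\int H(x)H(v)^{-1}\mu_x(dv)$. Since $\zeta$ is nonincreasing, \eqref{eq:H} gives
\[
|w(x)-1|\leq4\int\zeta'(\Fb(v))\,\mu_x(dv).
\]
For $x\leq y<\tau$ we have $\kappa_x\leq\kappa_y$ on $[y,\tau)$. So \eqref{eq:wine} gives
\[
\mu_x([y,\tau))\leq\frac{\Gb(y)}{\Gb(x)}\leq\frac{3\Fb(y)}{\Fb(x)}.
\]
Taking $y=Q(s)$, we obtain $\mu_x\{v:\Fb(v)\leq s\}\leq3s/\Fb(x)$ for $0<s<\Fb(x)$. As $\zeta'$ is nonincreasing, integration over its level sets yields
\[
|w(x)-1|\leq\frac{12}{\Fb(x)}\int_0^{\Fb(x)}\zeta'(s)\,ds.
\]

Consider a job of size $X=Q(U)$, with $U$ uniform. Every age $x$ that it visits satisfies $\Fb(x)>U$, and $x\geq\tau$ forces $U<U_{(k)}$. Throughout its stay, its weight therefore differs from $1$ by at most $\chi(U)$, where
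\[
\chi(u):=\frac{12}u\int_0^u\zeta'(s)\,ds+\one_{\{u<U_{(k)}\}}.
\]
By Little's law and Lemma~\ref{lem:busy}, every policy $\pi$ satisfies
\[
\big|\E_\pi(N_w)/\lambda-\Tb_\pi\big|\leq\xi:=\frac1{1-\rho}\int_0^1\chi(u)\,\big(Q(u)+\Wb\big)\,du.
\]
We apply this to both sides of Lemma~\ref{lem:weights}. Since $1+3/\Delta^2\leq4$, we get $\Tb_{\hpi}\leq(1+3/\Delta^2)\Topt+5\xi$ on $\mathcal E$. On $\mathcal E^c$ we use $\Tb_{\hpi}\leq K_1\leq K_p$, which costs at most $2K_p/n$.

It remains to bound $\E(\xi)$. By Lemma~\ref{lem:conc},
\[
\E\,\chi(u)\leq\min\big(6,48/\sqrt{nu}\big)+\pr(U_{(k)}>u).
\]
Let $p'$ be the exponent conjugate to $p$. H\"older's inequality and $\E(U_{(k)})\leq k/n$ give
\[
\E(\xi)\leq K_p\Big(\big\|\min(6,48/\sqrt{nu})\big\|_{L^{p'}(0,1)}+(k/n)^{1/p'}\Big).
\]
The bracket is $O(n^{-1/2})$ if $p'<2$, and $O(\sqrt{\ln n/n})$ if $p'=2$.
\end{proof}

Taking $n$ large in (b) gives a statement about the queue itself, with no reference to learning.

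\begin{corollary}
In every stable M/G/1 queue and for every $\Delta\geq1$, some policy with finitely many priority levels makes at most $4\Delta+7$ preemptions per job on average and has mean response time at most $(1+2/\Delta^2)\Topt$.
\end{corollary}

\subsection{A load-independent factor}

When $n$ is fixed and $\rho\to1$, the term $K_p/\sqrt n$ can grow faster than $\Topt$. In \cite{GGO}, the constant $K_1$, of order $(1-\rho)^{-2}$, has an exponentially small coefficient. Theorem~\ref{th:det} also gives a bound of that form. It improves both terms of \eqref{eq:source}, since $(1-\alpha)/3>\alpha(1-2\alpha)$ for every $\alpha$.

\begin{corollary}\label{cor:load}
Under Assumption~\ref{ass}, let $0<\alpha<1/2$. One can compute $G$ from the samples and $\alpha$ so that, for all $n\geq n_0$, $\Delta\geq1$ and $\rho<1$, the policy $\pi=\pi(G,\Delta)$ satisfies $\E(P_\pi)\leq8\Delta+18$ and
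\[
\E(\Tb_\pi)\leq\Big(1+\frac1{\Delta^2}+Cn^{-(1-\alpha)/3}\Big)\Topt+\frac{Ce^{-\ell n^\alpha/3}}{(1-\rho)^2}.
\]
Here $C$ and $n_0$ depend only on $\ell$, $L$ and $\alpha$.
\end{corollary}

\begin{proof}
Let $\eta=n^{-(1-\alpha)/3}$, $r=\lceil2n/\eta\rceil$ and $y_j=1-\eta(1+\eta)^{-j}$. Let $\Gb$ be the empirical tail on $[0,y_0]$. Extend it by $\Gb(y_0)(1+\eta)^{-j}$ on $[y_j,y_{j+1})$ for $j<r$, and by $0$ from $y_r$ on.

By Lemma~\ref{lem:conc}, the event $\{\zeta(\ell\eta)\leq\eta\}$ fails with probability at most $2e^{-\ell n^\alpha/3}$. Suppose that it holds. Since $\Fb(y_0)\geq\ell\eta$, we have $|\Gb/\Fb-1|\leq\eta$ on $[0,y_0]$, and $\tau=y_r$. For $x\in[y_j,y_{j+1})$,
\[
\frac{\Gb(x)}{\Fb(x)}=\frac{\Gb(y_0)}{\Fb(y_0)}\cdot\frac{1-y_j}{1-x}\cdot\frac{\Fb(y_0)/\eta}{\Fb(x)/(1-x)}.
\]
The second factor lies in $[1,1+\eta]$. The third is a ratio of two averages of $f$ within $[1-\eta,1]$, so it differs from $1$ by at most $L\eta/\ell$. Thus $q_\pm=1+O(\eta)$. Also, $\Fb(\tau)\leq(1+L)e^{-n}$. We apply Theorem~\ref{th:det} on this event. On its complement we use $\Tb_\pi\leq K_1\leq2/(1-\rho)^2$ and $P_\pi\leq2(n+r+1)$.
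\end{proof}

\section{Comparison with other policies}

We finish by showing that the exponents of Theorem~\ref{th:main} cannot be improved, and that they cannot be reached with a grid of ages.

\begin{theorem}\label{th:lower}
Let $\lambda=1$. There is an absolute constant $\beta>0$ such that, for all $n,\Delta\geq1$, three distributions $F_0,F_+,F_-$ satisfy Assumption~\ref{ass} with $\ell=2e^{-5}$ and $L=160$, have load at most $1/2$, and have the following properties.
\begin{enumerate}[label=(\alph*)]
\item Under $F_0$, every policy with $\E(P_\pi)\leq\Delta$ has $\E(\Tb_\pi)\geq\Topt+\beta/\Delta^2$, even if it knows $F_0$.
\item Under $F_0$, every policy that preempts only at $\Delta$ ages chosen in advance has $\E(\Tb_\pi)\geq\Topt+\beta/\Delta$, even if it knows $F_0$.
\item Every rule that builds a policy from $n$ samples has $\E(\Tb_\pi)\geq\Topt+\beta/\sqrt n$ under $F_+$ or under $F_-$.
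\end{enumerate}
\end{theorem}

\begin{proof}
We specify each distribution by its hazard rate $h=f/\Fb$. On $[1/2,1)$ we always take $h(x)=1/(1-x)$, so that $f$ is constant there. On $[0,1/2]$ we take $h_0(x)=10-16x$. With $\eta=1/(2\sqrt n)$, we let $h_\pm$ be the linear interpolation of the values
\[
8,\quad8,\quad8\pm\eta,\quad8\pm\eta,\quad2\qquad\text{at the ages}\qquad0,\quad\tfrac18,\quad\tfrac14,\quad\tfrac38,\quad\tfrac12.
\]
In all three cases $h$ is continuous, with $2\leq h\leq10$ and $|h'|\leq60$ on $[0,1/2]$. This gives the stated $\ell$, $L$ and load.

The true index $\nu(x)$ is the supremum over $y$ of the average of $h$ on $[x,y]$, weighted by $\Fb$. It is continuous and satisfies $\nu\geq h$. The average of $h$ on $[1/2,y]$ is at most $4$ for every $y$.

\smallskip
\emph{A formula for the loss.} In this proof, $S_c$ denotes $\{\nu>c\}$. It is a finite union of intervals, because $y\mapsto\int_0^y(h-c)\Fb$ has finitely many monotone pieces. We make it simple by adding the left end points. For a given job, this changes the $S_c$-work for at most countably many $c$, so it does not affect the integrals below.

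We use two facts from \cite{SGH20,SH21}, stated there in terms of the rank $1/c$. Every policy satisfies $\lambda\Tb_\pi=\int_0^\infty\E_\pi(W_{S_c})\,dc$, and the Gittins policy minimizes the integrand for almost every $c$. By Lemma~\ref{lem:decomp}, this minimum is $\omega_{S_c}$. A cycle has mean length $1/(1-\rho)\leq2$, so the same lemma gives
\begin{equation}\label{eq:loss}
\E(\Tb_\pi)-\Topt\geq\tfrac12\E(Z),
\end{equation}
where $Z$ is the integral over one busy period of the \emph{loss rate} $\int_0^\infty I_{S_c}W_{S_c}\,dc$.

Let the busy period start at time $0$. For an interval $\mathcal I\subseteq[0,1/2]$, let $\mathcal A(\mathcal I)$ be the following event: the second job arrives at a time $t_1\in\mathcal I$, no other job arrives before time $1/2$, and both sizes exceed $1/2$. Its probability is at least $e^{-11}|\mathcal I|$. Given this event, $t_1$ is uniform on $\mathcal I$ and no job completes before time $1/2$.

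Under $F_0$ we have $\nu=h_0$ on $[0,3/8]$. Suppose that a job of age $x\leq3/8$ is served while a job of age $y<x$ and size above $1/2$ waits. The loss rate is then at least
\begin{equation}\label{eq:quad}
\int_{h_0(x)}^{h_0(y)}\Big(\frac{10-c}{16}-y\Big)\,dc=8(x-y)^2.
\end{equation}

\smallskip
(a) Let $Y$ be the number of preemptions in the busy period. A busy period has at most two jobs on average, so $\E(Y)\leq2\Delta$. On $\mathcal A=\mathcal A([0,1/8])$, let $d(t)$ be the distance between the two ages, for $t\in[t_1,3/8]$. It starts at $t_1$ and has slope $\pm1$. Since it stays nonnegative, it increases for a total time of at least $(3/8-2t_1)/2\geq1/16$.

This time is made of at most $Y+1$ intervals, during which the job with the larger age is served. By \eqref{eq:quad}, such an interval of length $s$ contributes at least $8s^3/3$ to $Z$. By convexity, $Z\geq\frac83\,16^{-3}(Y+1)^{-2}$ on $\mathcal A$. Jensen's inequality gives
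\[
\E(Z)\geq\frac83\,16^{-3}\,\frac{\pr(\mathcal A)}{\big(1+2\Delta/\pr(\mathcal A)\big)^2},
\]
and we conclude with \eqref{eq:loss}.

\smallskip
(b) Condition on $\mathcal A([1/8,1/4])$. After time $t_1$, the first job keeps the processor at least until it reaches a permitted age or the age $1/4$. Meanwhile, the loss rate is at least $1/8$ by \eqref{eq:quad}. The permitted ages cut $[1/8,1/4]$ into at most $\Delta+1$ pieces, of lengths $s_j$. The mean duration of this wait is therefore $8\sum_js_j^2/2\geq1/(16(\Delta+1))$. We conclude with \eqref{eq:loss}.

\smallskip
(c) Condition on $\mathcal A([1/4,9/32])$ and consider the time window $[t_1,t_1+1/16]$. In it, the age of the first job is in $[1/4,11/32]$ and that of the second is in $[0,1/16]$. Let $s$ be the service given to the second job in the window. No completion has been observed, so the law of $s$ given the samples is the same under $F_+$ and $F_-$.

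Under $F_+$, the index is at least $8+\eta$ on $[1/4,3/8]$. For $x\leq1/16$ it is at most $8+6\eta/7$, because $[x,1/8]$ carries at least one seventh of the $\Fb$-weight of $[x,1/2]$. For $c$ between these two values, the second job is outside $S_c$ and the first has $S_c$-work at least $1/32$. Hence $Z\geq\eta s/224$.

Under $F_-$, the index is at least $8$ on $[0,1/8]$ and at most $8-\eta$ on $[1/4,3/8]$. For $c$ between these two values, the first job is outside $S_c$ and the second has $S_c$-work at least $1/16$. Hence $Z\geq\eta(1/16-s)/16\geq\eta(1/16-s)/224$.

We end with Le Cam's two-point argument \cite{Tsybakov}. We have $|\ln(f_+/f_-)|\leq2\eta$, so
\[
\int\sqrt{f_+f_-}\geq1-\tfrac12(e^\eta-1)^2\geq1-\frac1{2n}.
\]
The two laws of the $n$ samples thus have Hellinger affinity at least $1/2$, and the minimum of their densities has integral at least $1/8$. Integrating the two bounds on $Z$ against this minimum gives
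\[
\E_+(Z)+\E_-(Z)\geq\frac18\cdot\frac{e^{-11}}{32}\cdot\frac{\eta}{224}\cdot\frac1{16}.
\]
Together with \eqref{eq:loss}, this proves (c).
\end{proof}

Consider the distributions that satisfy Assumption~\ref{ass} with these constants and have load at most $1/2$ for $\lambda=1$. By Theorems~\ref{th:main} and~\ref{th:lower}, the best worst-case error over this class, with $n$ samples and a budget of $P\geq26$ preemptions per job, is
\[
\Theta\big(P^{-2}+n^{-1/2}\big).
\]
In particular, the optimal rate in $n$ needs order $n^{1/4}$ preemptions per job, and the quantized empirical Gittins policy attains it with $\Delta=\lceil n^{1/4}\rceil$. A policy confined to a grid needs order $n^{1/2}$ grid points for the same accuracy.

\end{document}
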